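# The Price of the Triangle Inequality in Goal-Conditioned Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasimetric critics suit the optimal value function of goal-conditioned reinforcement learning (GCRL), but an actor-critic method must also represent the values of its intermediate policies. Valieva and Banerjee (2024) proved the triangle inequality for *progressive* policies and suggested that these are the policies relevant to learning. We determine how far this idea can be taken. Let $H$ be the effective horizon.

In every finite MDP, we construct a policy improvement scheme that keeps the triangle inequality exact at every iterate. From any goal-independent start, it reaches error $\varepsilon H$ in $2H\ln(H/\varepsilon)$ steps. From an arbitrary start, with violations of at most $\delta$ allowed throughout, the worst-case number of steps is
$$\Theta\!\left(\frac{H^2}{1+\delta}+H\ln\frac1\varepsilon\right).$$
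Without the constraint, the second term suffices. The lower bound holds for every improvement rule, even one that knows the MDP. Its starting policy is one greedy step away from the uniformly random policy.

## 1 Introduction

The optimal cost-to-go of a goal-reaching task obeys the triangle inequality, and several neural architectures are built to respect it (Pitis et al., 2020; Wang & Isola, 2022; Liu et al., 2023). An actor-critic method, however, asks its critic to evaluate the *current* policy. Wang et al. (2023) showed that on-policy values can violate the inequality, and took this as a reason to avoid policy iteration.

Valieva and Banerjee (2024) responded that the counterexample is unrepresentative of learning. Their Proposition 2 proves the inequality for policies whose suboptimality is the same everywhere up to a factor of two. Both results concern a single policy. A learner needs a whole sequence of policies, each improving on the last and each representable by the critic. Neither work shows whether such a sequence exists or how long it must be.

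We answer both questions. Our contributions are:

- We introduce *paced* improvement steps, which exist in every finite MDP. From any goal-independent policy they keep the triangle inequality exact and converge nearly as fast as the standard guarantee for policy iteration (Prop. 2).
- From any policy that satisfies the inequality up to $\delta$, paced steps maintain that tolerance and converge in $H^2/(1+\delta)+H\ln(1/\varepsilon)$ steps (Prop. 3).
- We prove a matching lower bound for all improvement rules (Prop. 4 and Cor. 1). From the same start, deterministic actors and conservative policy iteration cannot converge without a violation of order $H$ (Prop. 5).

## 2 Background

This section fixes the model, the class of learning rules, and the constraint.

### 2.1 Goal-conditioned RL

We consider finite MDPs with states $\mathcal S$, actions $\mathcal A$, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. We use the sparse reward of Liu et al. (2023) and Valieva and Banerjee (2024): it is $0$ at the goal and $-1$ elsewhere, and reaching the goal does not end the episode. We first take goals to be states (Case I). Sec. 3.4 treats state-action goals (Case II).

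For a policy $\pi(a\mid s,g)$, write $D^\pi=-V^\pi\in[0,H]$, and let $D^*$ be the optimal cost. Then $J^\pi(s,g)=1-D^\pi(s,g)/H$ is the discounted fraction of time spent at $g$. Define
$$(T_\pi f)(s,g)=\mathbf 1[s\ne g]+\gamma\,\mathbb E_{a\sim\pi(\cdot\mid s,g),\,s'}\,f(s',g),\qquad T_*f=\min_\pi T_\pi f .$$
These are monotone $\gamma$-contractions with fixed points $D^\pi$ and $D^*$. A policy is *$\varepsilon$-optimal* if $D^\pi-D^*\le\varepsilon H$ everywhere.

### 2.2 Policy improvement

An *improvement step* replaces $\pi$ by any $\pi'$ with
$$T_{\pi'}D^\pi\le D^\pi. \tag{1}$$
In words, the new action distribution has nonnegative advantage at every state and goal. This implies $D^{\pi'}\le D^\pi$. Greedy policy iteration, exact conservative policy iteration and exact tabular policy mirror descent all take such steps.

A *run* is a sequence $\pi_0,\pi_1,\dots$ joined by improvement steps, and we write $D_k=D^{\pi_k}$. The greedy run is $\varepsilon$-optimal once $k\ge H\ln(1/\varepsilon)$.

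### 2.3 Quasimetric policies

**Definition 1.** For $\delta\ge0$, a policy is *$\delta$-quasimetric* if
$$D^\pi(s,z)\le D^\pi(s,y)+D^\pi(y,z)+\delta\qquad\text{for all } s,y,z. \tag{2}$$
A run is $\delta$-quasimetric if all its policies are. We omit $\delta$ when it is zero.

As in Liu et al. (2023), $D^\pi(g,g)$ need not vanish. Eq. 2 is automatic when $s=y$ or $y=z$.

The tolerance $\delta$ measures critic error up to a factor of three. If a function obeying the triangle inequality is uniformly within $\xi$ of $D^\pi$, then $\pi$ is $3\xi$-quasimetric. Conversely, Eq. 2 says that $D^\pi+\delta$ obeys the triangle inequality.

By the Bellman equation, the progressive criterion is equivalent to $c\le Q^*-Q^\pi\le2c$ everywhere, for some $c>0$. It therefore excludes the optimal policy. If some goal is unreachable from some state, it excludes every policy.

## 3 Triangle Inequality Along a Run

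We first replace the progressive criterion by one that can always be met. We then bound the number of steps from above and below.

### 3.1 Paced improvement

**Definition 2.** An improvement step from $\pi$ to $\pi'$ has *pace* $\beta$, where $\beta(g)\in[\gamma,1]$ for each goal, if
$$\beta D^\pi\ \le\ D^{\pi'}\ \le\ \max\{\beta D^\pi,\ T_*D^\pi\}. \tag{3}$$

Thus every cost aims at the same proportional reduction. No cost overshoots its target. A cost that misses its target gains at least as much as one greedy backup would give.

**Proposition 1.** *Every policy admits an improvement step of every pace. For each goal $g$, such a step multiplies $\max_s[D^\pi(s,g)-D^*(s,g)]$ by at most $\beta(g)$.*

**Proof:** Let $D=D^\pi$, and let $\sigma$ be greedy for $D$, so that $T_\sigma D=T_*D$. The operator
$$\Phi f=\min\{T_\pi f,\ \max\{\beta D,\ T_\sigma f\}\}$$
is a monotone $\gamma$-contraction. One-step costs are nonnegative, so $T_\pi(\beta D)\ge\beta D$, and hence $\Phi(\beta D)\ge\beta D$. Also $\Phi D\le D$. The fixed point $f$ of $\Phi$ therefore satisfies
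$$\beta D\le f\le\Phi D\le\max\{\beta D,T_*D\}.$$

At each $(s,g)$ we have $\min\{T_\pi f,T_\sigma f\}\le f\le T_\pi f$. Choose $\alpha(s,g)\in[0,1]$ with $f=(1-\alpha)T_\pi f+\alpha T_\sigma f$, and set $\pi'=(1-\alpha)\pi+\alpha\sigma$. Then $T_{\pi'}f=f$, so $D^{\pi'}=f$. Moreover $T_{\pi'}D=(1-\alpha)D+\alpha T_*D\le D$, which is Eq. 1.

The second claim follows from Eq. 3, because $\beta D-D^*\le\beta(D-D^*)$ and $T_*$ contracts by $\gamma\le\beta$. ∎

Like policy evaluation, this step amounts to solving one contraction. It treats each goal separately and never examines a triangle.

A *paced run* has paces $\beta_0(g)\ge\beta_1(g)\ge\cdots$. Its *schedule* is $c_k(g)=\prod_{j<k}\beta_j(g)$. By Eq. 3 and Prop. 1,
$$D_k\ge \frac{c_k}{c_j}D_j\quad(j\le k),\qquad D_k-D^*\le c_kH. \tag{4}$$
The next lemma reduces the triangle inequality at time $k$ to a bound on the initial costs.

**Lemma 1.** *In a paced run, fix $k$, goals $y\ne z$, and a number $B\ge D_k(y,z)$. Suppose that*
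$$c_i(z)D_0(s,z)\le D_k(s,y)+\gamma^{i-k}B\qquad\text{for all $s$ and }0\le i\le k. \tag{5}$$
*Then $D_k(s,z)\le D_k(s,y)+B$ for all $s$.*

**Proof:** Write $c_i=c_i(z)$ and $\beta_i=\beta_i(z)$. We show by induction on $j$ that
$$\frac{c_i}{c_j}D_j(s,z)\le D_k(s,y)+\gamma^{i-k}B\qquad\text{for all $s$ and } j\le i\le k. \tag{6}$$
The base case is Eq. 5, and $j=i=k$ gives the conclusion.

Eq. 4 and the bound $\beta\ge\gamma$ give
$$\frac{c_i}{c_j}D_j(y,z)\le\frac{c_i}{c_k}D_k(y,z)\le\gamma^{i-k}D_k(y,z). \tag{7}$$
This settles $s=y$ for every $j$.

Now let $s\ne y$ and $j+1\le i\le k$, and put $\rho=c_i/c_{j+1}$. By Eq. 3, it suffices to bound both $\rho\beta_jD_j(s,z)$ and $\rho\,(T_*D_j)(s,z)$ by the right side of Eq. 6. The first is covered by the induction hypothesis, since $\rho\beta_j=c_i/c_j$.

For the second, put $\rho'=c_{i-1}/c_j$. The paces are nonincreasing, so $\rho\le\rho'\le1$. Draw an action from $\pi_k(\cdot\mid s,y)$, and let $s'$ be the next state. The induction hypothesis at index $i-1$ gives
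$$\begin{aligned}
\rho\,(T_*D_j)(s,z)&\le1+\gamma\,\mathbb E[\rho'D_j(s',z)]\\
&\le1+\gamma\,\mathbb E[D_k(s',y)]+\gamma^{i-k}B\\
&=D_k(s,y)+\gamma^{i-k}B.
\end{aligned}\tag{8}$$
This completes the induction. ∎

### 3.2 Upper bounds

We begin with a starting policy that ignores the goal, such as the uniformly random one.

**Proposition 2.** *Let $\pi_0$ be goal-independent, and put $o(g)=J^{\pi_0}(g,g)$. Every paced run with schedule*
$$c_k(g)=\min\{1,\ \gamma^{k/2}/o(g)\}$$
*is quasimetric. Its policy $\pi_k$ is $\varepsilon$-optimal once $k\ge2H\ln(H/\varepsilon)$.*

**Proof:** We have $1/H\le o(g)\le1$. Hence $c_0=1$, and the paces are nonincreasing and lie in $[\sqrt\gamma,1]$. Also $c_k\le H\gamma^{k/2}$, so Eq. 4 gives the convergence claim.

Fix $s$ and $y\ne z$. Write $J=J^{\pi_0}$, $q=J(y,z)$ and $\theta=1-J(s,y)$. All goals share one Markov chain under $\pi_0$, so
$$q\le o(z),\qquad q\le1-o(y)<1 .$$
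Let $\tau$ be the hitting time of $y$ from $s$, and put $p=\mathbb E[\gamma^\tau]$. Then $J(s,y)\le p$ and $J(s,z)\ge pq$. Therefore $D_0(s,z)\le H(1-q+q\theta)$.

We verify Eq. 5 with $B=D_k(y,z)$. Put $R=\gamma^{(i-k)/2}\ge1$, so that $c_i(z)\le Rc_k(z)$. Since $D_k\ge c_kD_0$, it is enough to show
$$c_i(z)(1-q+q\theta)\le c_k(y)\,\theta+R^2c_k(z)(1-q).$$
Both sides are affine in $\theta\in[0,1]$, and the case $\theta=0$ is immediate.

At $\theta=1$ the left side is $c_i(z)\le1$, so we may assume $c_k(y)<1$. Then
$$c_k(y)=\frac{\gamma^{k/2}}{o(y)}\ge c_k(z)\frac{o(z)}{o(y)}\ge c_k(z)\frac q{1-q}.$$
The required inequality now follows from
$$\frac q{1-q}+(1-q)R^2-R=\frac{((1-q)R-1)^2}{1-q}+R-1\ge0 .$$
Lemma 1 completes the proof. ∎

For $\varepsilon\le1/H$, this is within a factor of four of the guarantee for greedy policy iteration. Next we allow any start that meets the constraint.

**Proposition 3.** *Let $\pi_0$ be $\delta$-quasimetric, and put $\eta=(1+\delta)/H^2$. Every paced run with the goal-independent schedule*
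$$c_0=1,\qquad c_{k+1}=\max\{c_k-\eta,\ \gamma c_k\}$$
*is $\delta$-quasimetric. Its policy $\pi_k$ is $\varepsilon$-optimal once $k\ge H^2/(1+\delta)+H\ln(1/\varepsilon)$.*

**Proof:** The paces $\max\{1-\eta/c_k,\gamma\}$ are nonincreasing. Fix $y\ne z$, and put $B=D_k(y,z)+\delta$. Then $B\ge1+\delta$.

For $t=k-i$ we have $c_i\le c_k+t\eta$. Using Eq. 2 for $\pi_0$ and then Eq. 4,
$$\begin{aligned}
c_iD_0(s,z)&\le c_kD_0(s,z)+t\eta H\\
&\le D_k(s,y)+B+tB/H\\
&\le D_k(s,y)+\gamma^{-t}B .
\end{aligned}$$
Lemma 1 now gives Eq. 2 for $\pi_k$.

Since $c_k$ stays positive, fewer than $1/\eta$ steps subtract $\eta$. Every other step multiplies $c_k$ by $\gamma$. Eq. 4 gives the convergence claim. ∎

In particular, no quasimetric policy is a dead end for learning.

### 3.3 Lower bound

**Proposition 4.** *For every $H\ge100$ there is an MDP with two actions and $O(H^2)$ states with the following properties. Let $\pi_0$ be obtained from the uniformly random policy by one greedy step.*

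1. *The policy $\pi_0$ is quasimetric.*
2. *Greedy policy iteration from $\pi_0$ is optimal after at most $H/2$ steps.*
3. *For every $\delta\ge0$, a $\delta$-quasimetric run from $\pi_0$ to a $\frac14$-optimal policy takes at least*
$$\max\left\{\frac{H^2}{800(1+\delta)},\ \frac H5\right\}\quad\text{steps.}$$

The MDP is a comb that drains into two goals $y$ and $z$. These goals are one step apart, so Eq. 2 forces their values to stay close at every state. Improvement must climb the spine of the comb. Each tooth passes a gain at its base to its tip instantly for goal $y$, but by only one state per step for goal $z$. The spine must therefore keep waiting for the teeth.

**Proof:** *Construction.* Let $n=\lfloor H/4\rfloor-1$. The states are:

- $y$, $z$ and an absorbing trap $\bot$;
- a root $(0,0)$;
- pairs $(i,j)$ with $1\le i\le n$ and $0\le j\le n+1$.

The pairs $(i,0)$ with $i\ge1$ form the spine, and those with $j\ge1$ form the teeth. Put $e_0=b_0=0$, and for $i,j\ge1$ put
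$$e_i=\frac12+\frac i{4H}\le\frac9{16},\qquad b_j=\frac14+\frac jH\le\frac12 .$$
There are two actions.

- **Go** moves from $(i,j)$ to $(i,j-1)$ when $j\ge1$, and from $(i,0)$ to $(i-1,0)$ when $i\ge1$. From the root it moves to $y$ or $z$ with equal probability. It also moves from $y$ to $z$ and from $z$ to $y$.
- **Exit** moves from $(i,j)$ to $y$ with probability $\gamma^{i+j}(e_i-b_j)/2$, to $z$ with probability $\gamma^{i+j}(e_i+b_j)/2$, and to $\bot$ otherwise. At $y$ and $z$ it stays in place.

For $g\in\{y,z\}$, define the rescaled value
$$u_g(i,j)=\gamma^{-(i+j+1)}J((i,j),g).$$
Since $i+j+1\le H/2$, the scale factor is at most $2$.

Suppose the policy at $y$ and $z$ is either uniform or optimal. In both cases $J(g,g)$ exceeds the value at the other goal state by $1/H$. The mean $\mu$ of these two values is $1/2$ in the uniform case and $(1+\gamma)/2$ in the optimal case.

The rescaled value of *go* is $u_g$ at the next state, or $\mu$ at the root. The rescaled values of *exit* are
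$$X_y(i,j)=\mu e_i-\frac{b_j}{2H},\qquad X_z(i,j)=\mu e_i+\frac{b_j}{2H}.$$

*The starting policy.* Under the uniform policy $u_g(0,0)=\mu/2$. Induction then gives, for $i\ge1$,
$$u_g(i,0)=\mu e_i-\frac{1-2^{-i}}{8H}.$$
Thus $X_y(i,j)<u_g(i,0)<X_z(i,j)$ for $j\ge1$.

Along a tooth, $X_y$ strictly decreases and $X_z$ strictly increases. Each $u_g(i,j-1)$ is a convex combination of $u_g(i,0)$ and the exit values at positions $1,\dots,j-1$. Hence for goals $y$ and $z$ the greedy policy $\pi_0$ is unique:

- it acts optimally at $y$ and $z$;
- it goes at the root and exits on the spine;
- on the teeth, it goes for goal $y$ and exits for goal $z$.

Ties for other goals may be broken arbitrarily. From now on $\mu=(1+\gamma)/2\ge0.995$.

*Part 1.* Consider a triple $(s,g,g')$ with $s\ne g\ne g'$.

If $g$ is one of the pairs $(i,j)$, it is visited at most once. Then $D_0(s,g)+D_0(g,g')\ge(H-1)+1=H$, so Eq. 2 holds. If $g'$ is unreachable from $g$, then $D_0(g,g')=H$, and Eq. 2 again holds.

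Only $\{g,g'\}=\{y,z\}$ remains. Here $D_0(g,g')=1$. The difference $D_0(s,g')-D_0(s,g)$ is at most $b_j/2\le1/4$ on the teeth, and is nonpositive at every other $s\ne g$.

*Part 2.* The values of $\pi_0$ at $y,z,\bot$ are optimal for all goals. Every transition from a pair $(i,j)$ enters these states or lowers $i+j$. By induction, all pairs with $i+j<k$ have optimal values after $k$ greedy steps. So $2n+2\le H/2$ steps suffice.

*Part 3.* Let $\pi_0,\dots,\pi_N$ be the run, with rescaled values $u^k_g$. Eq. 1 has the following consequence:

> If a state plays one action with certainty and the other action is currently strictly worse, it plays the same action after the next step.

So the actions at $y$, $z$ and the root never change for goals $y$ and $z$, and the exit values stay fixed. Values never decrease, so $u^k_y(i,0)\ge\mu e_i>X_y(i,j)$ for $j\ge1$. By induction on $k$, the teeth always go for goal $y$. Therefore
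$$u^k_y(i,n)=u^k_y(i,0). \tag{9}$$

For $i\ge1$, let $t(i,j)$ be the first $k$ with $u^k_z(i,j)>X_z(i,j)$, or $\infty$ if there is none. Before time $t(i,j-1)$, going from $(i,j)$ is strictly worse than exiting for goal $z$. Hence $(i,j)$ still exits at time $t(i,j-1)$, and $t(i,j)\ge t(i,j-1)+1$. The same argument applies along the spine. Thus
$$t(i,n)\ge t(i,0)+n,\qquad t(i+1,0)\ge t(i,0)+1,\qquad t(1,0)\ge1. \tag{10}$$

Put $\Lambda=1+\delta$. Since $D_k(y,z)=D_k(z,y)=1$, Eq. 2 gives
$$|D_k(s,y)-D_k(s,z)|\le\Lambda\qquad\text{for }s=(i,0)\text{ and }s=(i,n). \tag{11}$$
At these states, therefore, $|u_y^k-u_z^k|\le2\Lambda/H$. Combining this with Eq. 9, for every $k<t(i,n)$ in the run,
$$u^k_z(i,0)\le u^k_z(i,n)+\frac{4\Lambda}H\le\mu e_i+\frac{4\Lambda+1/4}{H}. \tag{12}$$

Let $K=\lceil18\Lambda\rceil$, and suppose $i+K\le n$. Since $\mu K/4\ge4\Lambda+1/4$, the right side of Eq. 12 is at most $\mu e_{i+K}$. Now $u^k_z(i+K,0)$ is a convex combination of $u^k_z(i,0)$ and $\mu e_{i+1},\dots,\mu e_{i+K}$. It therefore cannot exceed $X_z(i+K,0)=\mu e_{i+K}$ while $k<t(i,n)$. Hence
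$$t(i+K,0)\ge t(i,n)\ge t(i,0)+n .$$
Together with Eq. 10, this gives
$$t(n,0)\ge n\max\left\{1,\left\lfloor\frac{n-1}K\right\rfloor\right\}\ge\max\left\{n,\frac{n(n-1)}{2K}\right\}.$$

Always going from $(n,0)$ to the root and beyond achieves rescaled value $\mu$. So before time $t(n,0)$, the suboptimality at $(n,0)$ for goal $z$ is at least
$$H\gamma^{n+1}\mu(1-e_n)\ge H\cdot\tfrac34\cdot0.995\cdot\tfrac7{16}>0.32H. \tag{13}$$
Hence $N\ge t(n,0)$. The stated bound follows from $n\ge0.23H$, $n-1\ge0.22H$ and $K\le19\Lambda$. ∎

By Prop. 2, the uniformly random policy in this MDP has a quasimetric run of length $O(H\log H)$ to a $\frac14$-optimal policy. One greedy step worsens no value and preserves the triangle inequality, yet it raises the remaining length to $\Omega(H^2)$.

**Corollary 1.** *Let $H\ge100$, $\delta\ge0$ and $0<\varepsilon\le1/4$. In the worst case over finite MDPs and $\delta$-quasimetric starts, the shortest $\delta$-quasimetric run to an $\varepsilon$-optimal policy has length*
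$$\Theta\!\left(\frac{H^2}{1+\delta}+H\ln\frac1\varepsilon\right),$$
*with absolute constants.*

**Proof:** Prop. 3 gives the upper bound. Prop. 4 gives the first term of the lower bound, and also the second when $\varepsilon\ge1/100$.

For smaller $\varepsilon$, delete the teeth and use a spine of length $\ell$ with $e_i=\frac12+\frac i{4\ell}$. Start from the same actions as before for goals $y$ and $z$, with arbitrary actions for other goals. The argument of Part 1 shows that this start is quasimetric. As in Eq. 10, $t(\ell,0)\ge\ell$. Before that time the suboptimality is at least $H\gamma^{\ell+1}/5$. This exceeds $\varepsilon H$ for some $\ell=\Omega(H\ln(1/\varepsilon))$. ∎

**Observation 1.** *For each $\delta$, parts 1 and 3 of Prop. 4 hold on a neighborhood of $\pi_0$. In particular, they hold for some starts with full support.*

Indeed, each case of Part 1 either holds for all policies or has strict slack. Also, the runs of a given length that satisfy Eqs. 1 and 2 and end $\frac14$-optimal form a compact set. Their starting points therefore form a closed set, which excludes $\pi_0$ for lengths below the bound.

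Paced steps use randomized policies and state-dependent mixing weights. Neither feature can be dropped, however slowly one learns.

**Proposition 5.** *In the MDP of Prop. 4, consider a $\delta$-quasimetric run from $\pi_0$ to a $\frac14$-optimal policy. Then $\delta\ge H/25$ in each of the following cases:*

1. *All policies in the run are deterministic.*
2. *Each step has the form $\pi_{k+1}=(1-\alpha_k)\pi_k+\alpha_k\sigma_k$, where $\sigma_k$ is greedy and $\alpha_k\in[0,1]$ does not depend on the state.*

**Proof:** Work with goal $z$. Let $p_k$ be the probability of going at $(1,0)$, and let $k$ be the first time with $p_k\ge1/2$. We claim that $k$ exists and that $k<t(1,n)$.

In the first case $k=t(1,0)$, and the claim follows from Eq. 10.

In the second case, going is always greedy at $(1,0)$. So at each time $l$, the number $p_l$ bounds the probability of going throughout the spine and teeth. If $p_N<1/2$, then $u^N_z(n,0)\le\mu e_n+2^{-n}$. By the calculation in Eq. 13, $\pi_N$ would not be $\frac14$-optimal. So $k$ exists. For $l<k$,
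$$u^l_z(1,n-1)\le X_z(1,n-1)+2^{-n}<X_z(1,n),$$
because $2^{-n}<1/(2H^2)$. Hence $(1,n)$ still exits at time $k$, which proves the claim.

In both cases, $u^k_z(1,0)-\mu e_1\ge\mu(1-e_1)/2\ge0.24$. Eq. 12 gives $4(1+\delta)+1/4\ge0.24H$, and so $\delta\ge H/25$. ∎

For greedy policy iteration the proof has $k=1$. Thus its second iterate from the uniformly random policy already violates the triangle inequality by $\Omega(H)$.

### 3.4 Case II: $\mathcal G\equiv\mathcal S\times\mathcal A$

Valieva and Banerjee state the triangle inequality for three state-action pairs. In this setting, a step costs $\mathbf 1[(s,a)\ne g]$. Write $D^\pi(x,g)=-Q^\pi(x,g)$ for a pair $x$, and keep $D^\pi(s,g)=-V^\pi(s,g)$ for a state $s$.

**Proposition 6.** *In Case II, Props. 2 and 3 guarantee Eq. 2 for all triples of pairs, provided that the start in Prop. 3 satisfies Eq. 2 with a state as first argument. The start in Prop. 4 meets this condition with $\delta=0$. Part 3 of Prop. 4 holds with $2400$ in place of $800$, even if only triples of pairs are constrained.*

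**Proof:** *Upper bounds.* Prop. 1 is unchanged. The first inequality in Eq. 4, and hence Eq. 7, extend to pairs by one Bellman backup.

In Lemma 1, assume instead that $B\ge D_k(y,z)/\gamma$. For every action $a$, the induction step gives
$$\rho'D_j((s,a),z)\le D_k((s,a),y)+\gamma^{i-k}B .$$
For $(s,a)\ne y$ this is the calculation in Eq. 8. For $(s,a)=y$ it follows from Eq. 7 at index $i-1$. Averaging over $a\sim\pi_k(\cdot\mid s,y)$ proves the lemma.

The proofs of Props. 2 and 3 verify Eq. 5 as before, and it remains true when $B$ is increased. So we may take $B=(D_k(y,z)+\delta)/\gamma$. For a pair $x\ne y$, one backup gives $D_k(x,z)\le D_k(x,y)+\gamma B$, which is Eq. 2.

*The start.* Under the uniform policy, each pair $(w,a)$ has half the value $J$ of the state goal $w$, from every state. With a fixed tie-breaking rule, the greedy policy for $(w,a)$ therefore agrees with Case I away from $w$. At $w\in\{y,z,\bot\}$ it plays $a$: the immediate gain $1/H$ exceeds any difference in continuation values.

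Transient middle goals and unreachable goals are handled as in Part 1. The two goals at $\bot$ have equal values from every state.

Let $\hat y=(y,\text{exit})$ and $\hat z=(z,\text{exit})$. From states, these have the same values as $y$ and $z$ in Case I, and those values differ by at most $1/H$. For $w\in\{y,z\}$ we also have $J(s,(w,\text{go}))=J(s,\hat w)/(1+\gamma)$.

For distinct $g,g'$ among these four pairs, we need $J(s,g)-J(s,g')\le1-J(g,g')$.

- If $g'$ is an exit pair, the left side is at most $1/H$ and the right side is at least $1/H$.
- If $g'$ is a go pair, put $m=\max\{J(s,\hat y),J(s,\hat z)\}$. The left side is at most $m-\frac{m-1/H}{1+\gamma}\le\frac1{1+\gamma}$, while $J(g,g')\le\frac\gamma{1+\gamma}$.

*Lower bound.* Part 3 used the constraint only in Eq. 11. Apply Eq. 2 to the goals $\hat y,\hat z$ from the pairs $((i,1),\text{go})$ and $((i,n+1),\text{go})$. Since $D_k(\hat y,\hat z)=D_k(\hat z,\hat y)=1+\gamma$, the differences in Eq. 11 are at most $(1+\gamma+\delta)/\gamma$. The rest of the proof applies with $\Lambda=3(1+\delta)$. ∎

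## 4 Related Work

Pitis et al. (2020), Wang and Isola (2022) and Liu et al. (2023) developed quasimetric architectures, motivated by the structure of optimal values. The works closest to ours are the on-policy counterexample of Wang et al. (2023) and the progressive criterion of Valieva and Banerjee (2024). We take from the latter the idea that progress should be bounded on both sides. Eq. 3 places these bounds on consecutive policies, which removes the reference to $Q^*$ and makes them always achievable.

Myers et al. (2024) proved triangle inequalities for logarithmic occupancy ratios, both for optimal control and for a fixed Markov chain. The hitting-time estimate in the proof of Prop. 2 is the fixed-chain case of their waypoint lemma. Wang et al. (2023) and Myers et al. (2025) design objectives aimed directly at optimal distances. Such methods need not evaluate intermediate policies, so our lower bound does not restrict them. Nor does it restrict critics that relax the triangle inequality, for example by giving the current state to the goal encoder, as Liu et al. (2023) do.

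Mixing the current policy with a greedy one is due to Kakade and Langford (2002), and Pirotta et al. (2013) allow state-dependent weights. Their weights are chosen to certify an increase in return. Johnson et al. (2023) show that the rate $\gamma^k$ is optimal for policy iteration and policy mirror descent. The $H\ln(1/\varepsilon)$ term of Cor. 1 is a version of this known limit, and the idea of a chain that improves one state at a time is standard. The $H^2$ term is new. It arises because the triangle inequality forces many such chains to be traversed one after another.

## 5 Conclusion

Policy improvement can keep every on-policy value function quasimetric in every finite MDP. From a goal-independent start this costs little. From a general start, the worst-case price at constant accuracy is a factor $\Theta(H)$ in the number of steps, and a single greedy step can lead to such a start.

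These results assume exact values, tabular policies and sparse rewards, and they count improvement steps rather than samples. The hard MDP has stochastic transitions. Whether the quadratic lower bound persists under deterministic dynamics remains open.
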